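# Near-Optimal Mediation with Few Configurations in Regular El Farol Games with Many Bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator draws a configuration, which says how many players take each action, and advises each player in private. Mitsche, Saad and Saia showed that two configurations suffice for an optimal mediator in an El Farol game with one bar, and asked what happens with more actions. We show that, up to an additive $\epsilon$ in the cost per player, the number of configurations need not grow with the number of bars.

Let the bars have their V-shaped costs and arbitrary sizes. Assume that the ratio of the two slopes, and the margin by which an empty bar is worse than home, lie between positive constants. Then an exact correlated equilibrium with $\mathrm{poly}(1/\epsilon)$ configurations comes within $\epsilon$ of the best one. It can be found in time $2^{\mathrm{poly}(1/\epsilon)}$ times a polynomial in the input size.

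If an average regret of $\epsilon$ is allowed, the same bounds hold for piecewise polynomial costs with a single dip, provided that the number of pieces, the degree, the elasticity and the cost of an empty bar are bounded. We also obtain an approximation scheme, with small regret, for the best correlated equilibrium of symmetric singleton congestion games with any number of resources. There the latencies are polynomials of fixed degree with nonnegative coefficients. Without the single dip, or without bounded elasticity, linearly many configurations can be necessary.

## 1 Introduction

Selfish play can be expensive, and private advice is one way to make it cheaper. A *mediator* draws an outcome from a publicly known distribution and tells each player only her own action. If no player gains by disobeying, the distribution is a correlated equilibrium [3].

Ashlagi et al. [2] evaluate mediation through the Mediation Value and the Enforcement Value. These compare the best mediator with the best Nash equilibrium and with the social optimum. Both depend on the least social cost of a mediator. We study how complicated a mediator must be to approach that cost, and how to find such a mediator, when there are many actions.

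### 1.1 El Farol Game

In the El Farol game [1], each player either stays home or goes to a bar that is unpleasant when crowded. Mitsche, Saad and Saia [11] also make the bar unpleasant when it is nearly empty. In their game, staying costs $1$. If a fraction $x$ of the players go, then going costs

$$f(x)=\max\{\,c-s_1x,\ s_2(x-c/s_1)\,\},\qquad 0<c<s_1,\quad s_2>0. \tag{1}$$

They prove that mediation can help only if $c>1$, and that two configurations suffice.

**Motivation.** Their paper ends by asking whether the results extend to more actions, and how many configurations are then required. With $k$ bars there are $k(k+1)$ incentive constraints. Moreover, the name of the recommended bar can reveal a great deal about the other bars. If there are few configurations and many bars, it may reveal the whole configuration. We show that a small mediator can control this leak when each bar first improves and then deteriorates as it fills.

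**Formal Definition of the Game.** Action $0$ is to stay, with cost $f_0\equiv1$. Actions $1,\dots,k$ are bars. The *load* of an action is the fraction of players who take it. Bar $a$ has a continuous cost $f_a:[0,1]\to[0,\infty)$, a function of its load. We put $f_a(x)=f_a(1)$ for $x>1$.

Let $\nu$ be the weight of one player. In the *non-atomic* game, $\nu=0$. In the *$n$-player* game, $\nu=1/n$ and loads are multiples of $\nu$.

For $L\ge1$, the game is *$L$-regular* if it meets three conditions.

- **(R1) Single dip.** In the non-atomic game, $f_a(0)\le L$, and for some $d_a\in[0,1]$ the function $f_a$ is nonincreasing on $[0,d_a]$ and nondecreasing on $[d_a,1]$. In the $n$-player game, $f_a$ is nondecreasing, and we put $d_a=\nu$.
- **(R2) Bounded elasticity.** For $0<y\le x$, we have $\bigl|\ln\frac{1+f_a(x)}{1+f_a(y)}\bigr|\le L\ln\frac xy$.
- **(R3) Shape.** Either every $f_a$ has at most $L$ polynomial pieces of degree at most $L$ (*class P*), or every $f_a$ is bounded by $L$ (*class B*).

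The sizes of the bars are unrestricted, and costs in class P can be arbitrarily large. Hidden constants and exponents may depend on $L$, but never on $k$ or $n$. Running times refer to class P with rational data.

**Our Contributions.**

- In every regular game, the best mediator can be approximated, in cost and in regret, with a number of configurations that is independent of $k$ and $n$. In class P this number is $\mathrm{poly}(1/\epsilon)$, and we give an efficient approximation scheme (Theorem 1).
- For the costs (1), with $c-1$ and $s_2/s_1$ between positive constants, we obtain the same bounds with exact obedience (Theorem 2).
- Neither (R1) nor (R2) can be dropped, and the polynomial dependence on $1/\epsilon$ is necessary (Theorem 3).
- For symmetric singleton congestion games with nonnegative polynomial latencies of fixed degree, we approximate the best correlated equilibrium with relative error $\epsilon$ in cost and in regret (Theorem 4).

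**Paper Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 contains the results, and Section 5 lists open problems. The Appendix proves Theorem 1.

## 2 Related Work

### 2.1 Mediation in Large Games

Díaz et al. [5] show that a mediator cannot reduce the cost of non-atomic congestion on parallel links with increasing costs, but can help in an El Farol example. Koessler et al. [10] extend the negative result to games with a convex potential. The closest work to ours is [11], which solves the one-bar game exactly. The last step of our Lemma 1 uses its device of occasionally sending everybody home.

### 2.2 The Number of Configurations

Carathéodory's theorem gives an optimal mediator with $O(k^2)$ configurations [10]. Rudov et al. [14] prove a related quadratic bound for large symmetric games.

Babichenko et al. [4] show that every finite game has an approximate correlated equilibrium on polylogarithmically many action profiles, with no guarantee on cost. Soleymani et al. [15] show that, for constant accuracy, two-player games with $k$ actions can need $\Omega(\log^2k)$ profiles. All these bounds grow with the number of actions.

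### 2.3 Finding a Mediator

Papadimitriou and Roughgarden [12] compute optimal correlated equilibria of symmetric games in time polynomial in the number of all possible configurations. That number is exponential in our setting.

Jiang and Leyton-Brown [9] compute optimal *coarse* correlated equilibria of singleton congestion games, and leave correlated equilibria open. Zhou et al. [16] solve the case of a constant number of resources. They conjecture NP-hardness for symmetric games with many resources, and single out affine latencies. We know of no earlier approximation scheme for that case. Theorem 4 allows a small regret, so it does not decide their conjecture.

Our proofs use two standard tools of approximation schemes: grouping by rounded types [7] and trimming lists of partial sums [8]. Bounded elasticity is a familiar assumption in the study of Wardrop dynamics [6].

## 3 Definitions and Notations

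**Definition 1.** A *configuration* is a vector $(x_0,\dots,x_k)$ of loads with sum $1$. A *configuration distribution* is a random configuration $X$ with finite support. Given $X$, the players are assigned to the actions uniformly at random.

**Definition 2.** The *cost* and the *regret* of $X$ are

$$\mathrm{Cost}(X)=\sum_a\mathbf E[X_af_a(X_a)],\qquad \mathrm{Reg}(X)=\sum_aR_a,$$

where

$$R_a=\max_b\Bigl(\mathbf E\bigl[X_a\bigl(f_a(X_a)-f_b(X_b+\nu)\bigr)\bigr]\Bigr)^+.$$

The term $b=a$ is zero in all games considered here. The regret is thus the most a player can gain from any rule that maps advice to actions.

**Definition 3.** A *mediator* is a configuration distribution with regret $0$. We write $\mathrm{MED}$ for the infimum of the costs of mediators. A configuration distribution is *$\epsilon$-optimal* if its cost is at most $\mathrm{MED}+\epsilon$ and its regret is at most $\epsilon$.

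Every mediator has cost at most $1$, because a player can always stay.

**Definition 4.** Two bars are *twins* in $X$ if, in every configuration of $X$, they are either both empty, or both nonempty with equal costs. To *close* a bar is to send its players home.

## 4 Our Results

We first show that a small regret can be removed when empty bars are worse than home. We then state the main theorem and derive its consequences.

**Lemma 1.** *Consider a non-atomic game with $f_a(0)\ge1+\gamma$ for all bars, where $0<\gamma\le1$. Let $X$ have $N$ configurations, $Q$ classes of twins, and regret at most $\beta^2$, where $0<\beta\le\gamma^2/10$. Then one can construct in polynomial time a mediator with $O(N\log 2Q)$ configurations and cost at most $\mathrm{Cost}(X)+20\beta/\gamma^2$.*

*Proof.* Put $w_a=\mathbf E X_a$ and $\theta_a=\mathbf E[X_af_a(X_a)]/w_a$. Bars with $w_a=0$ count as closed.

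**Step 1.** Close permanently every bar with $R_a>\beta w_a$. These bars have total expected load at most $\beta$. Then close every remaining bar with $\theta_a>1$. The cost rises by at most $\beta$.

A bar $a$ of the second kind satisfies $\mathbf E[X_a(1-f_b(X_b))]\le R_a$ for every $b$. Hence the players now at home gain at most $\beta^2+\beta\le2\beta$ in total by moving to any one bar. A permanently closed bar attracts nobody, since every recommended action has conditional cost at most $1$.

**Step 2.** Give the twin classes binary words of length $O(\log2Q)$, any two of which differ in at least a quarter of the positions. A greedy choice finds such words. With probability $q=8\beta/\gamma$, pick a random position and a random bit, and close all bars whose word has that bit there. This choice is independent of $X$, so it changes no $\theta_a$.

Consider a player advised to go to $a$, and a bar $b$ that survived Step 1. If $b$ is a twin of $a$, it costs her exactly $\theta_a$. Otherwise $b$ is closed with conditional probability $p\ge q/8=\beta/\gamma$, and it costs her at least

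$$(1-p)(\theta_a-\beta)+p(1+\gamma)\ \ge\ \theta_a-\beta+p\gamma\ \ge\ \theta_a.$$

So all players advised to go now obey. The cost rises by at most $q$. The gain of the players at home is at most $2\beta+q\le10\beta/\gamma$.

**Step 3.** With probability $10\beta/\gamma^2$, send everybody home. This does not affect the beliefs of players advised to go. In this event a player loses at least $\gamma$ by going, which cancels the remaining gain. The cost rises by at most $10\beta/\gamma^2$. ∎

**Theorem 1.** *Fix $L$, and let $0<\epsilon<1/2$. There is a number $N$, with $N=\epsilon^{-O(1)}$ for class P and $N=\epsilon^{-O(1/\epsilon)}$ for class B, such that every $L$-regular game has a finite list of configuration distributions with the following properties.*

1. *Each member has at most $N$ configurations.*
2. *For every $X$ with $\mathrm{Cost}(X)\le1$, some member has cost at most $\mathrm{Cost}(X)+\epsilon$ and regret at most $\mathrm{Reg}(X)+\epsilon$. In particular, some member is $\epsilon$-optimal.*
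3. *In class P, the list can be computed in time $2^{\mathrm{poly}(1/\epsilon)}\cdot\mathrm{poly}(\text{input size})$.*
4. *If the game is non-atomic and all $f_a(0)\ge1$, then every positive load $x$ that a member gives to a bar $a$ satisfies $x\ge d_a/N$ and $f_a(x)\le N$.*

The proof is in the Appendix. Together with Lemma 1, the theorem gives exact mediators.

**Theorem 2.** *Fix $L\ge2$, let $0<\epsilon<1/2$, and consider a non-atomic game with $k$ bars.*

1. *Suppose that each bar has a cost of the form (1), with its own parameters satisfying $1+1/L\le c\le L$ and $1/L\le s_2/s_1\le L$. Then some mediator with $\mathrm{poly}(1/\epsilon)$ configurations has cost at most $\mathrm{MED}+\epsilon$.*
2. *Suppose that the game is $L$-regular of class P, and that all $f_a(0)\ge1+1/L$. Then the same holds with $\mathrm{poly}(1/\epsilon)\log2k$ configurations.*

*In both cases the mediator can be computed in time $2^{\mathrm{poly}(1/\epsilon)}\cdot\mathrm{poly}(\text{input size})$.*

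*Proof.* The cost (1) satisfies (R2) with constant $\max(1,c,cs_2/s_1)$. So the game in part 1 is $L^2$-regular, with $d_a=c/s_1$.

In both parts, apply Theorem 1 with an accuracy $\alpha$ that is a small constant times $\epsilon^2$. Take the cheapest member with regret at most $\alpha$. Part 2 follows from Lemma 1, since $Q\le k$.

For part 1, let $x$ be a positive load of bar $a$. By property 4, the interval $[(1-\alpha)x,x]$ contains an interval of length $\alpha d_a/(2N)$ on which $f_a$ is linear. The slope there has absolute value at least $1/(Ld_a)$. Hence we can lower $x$ within $[(1-\alpha)x,x]$ so that its cost is a multiple of $\alpha/(2LN)$.

Do this for all bars and configurations, and send the removed players home. By Lemma 2 of the Appendix, cost and regret rise by $O(\alpha)$. Nonempty bars now have only $O(N^2/\alpha)$ possible costs. Thus $\log Q=O(N\log(N/\alpha))$, and Lemma 1 finishes the proof. ∎

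Next we show that the assumptions of Theorem 1 are needed.

**Theorem 3.** *There are absolute constants $L$ and $\epsilon_0>0$ such that the following games exist for all large $k$.*

1. *A non-atomic game satisfying (R2) and both alternatives of (R3), in which each cost has at most two dips and every $\epsilon_0$-optimal distribution has $\Omega(k)$ configurations.*
2. *An $n$-player game satisfying (R1) and (R3), in which every $\epsilon_0$-optimal distribution has at least $k/2$ configurations.*
3. *An $L$-regular non-atomic game in which, for $\epsilon<1/(5k)$, every $\epsilon$-optimal distribution has more than $k/2$ configurations.*

*Proof.* **Part 1.** There are $m=k-1$ ordinary bars and one special bar. Their costs interpolate the following points linearly.

- Ordinary: $(0,2),(\frac{0.1}m,\frac12),(\frac1m,\frac12),(\frac2m,1),(0.5,1),(0.6,0),(0.7,1),(1,1)$.
- Special: $(0,2),(0.1,\frac14),(0.2,\frac14),(0.3,1),(1,1)$.

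Put load $0.6$ in a random ordinary bar and $0.2$ in the special bar. Spread the remaining $0.2$ evenly over the other ordinary bars. A player sent to an ordinary bar expects cost $1/8$, and a player sent to the special bar expects $1/4$. Every deviation costs at least $1/4$ in expectation. Thus $\mathrm{MED}\le0.15$.

Any configuration costs $\frac12+\sum_ax_a(f_a(x_a)-\frac12)$. Call an ordinary bar *hot* if its load exceeds $1/2$. At most one bar is hot. It contributes at least $-0.3$ to the sum, with equality only at load $0.6$. The special bar contributes at least $-0.05$, with equality only at load $0.2$. All other terms are nonnegative, so the cost is at least $0.15$.

By continuity, there is an absolute $\beta\in(0,0.01)$ such that every configuration of cost at most $0.15+\beta$ has these properties:

- there is a hot bar, with load at most $0.61$;
- the special bar has load at most $0.21$ and cost at most $0.3$;
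- the ordinary bars with loads in $[2/m,1/2]$ hold at most $0.02$ in total.

Suppose that $X$ has at most $m/100$ configurations. Let $S$ consist of the special bar and the bars that are ever hot. Actions outside $S$ always cost at least $1/2$. In a configuration of cost at most $0.15+\beta$, they hold at least $1-0.61-0.21-0.02-0.02=0.14$.

If $\mathrm{Cost}(X)\le0.15+\epsilon_0$, the other configurations have probability at most $\epsilon_0/\beta$. Switching from every action outside $S$ to the special bar then gains at least $0.028(1-\epsilon_0/\beta)-2\epsilon_0/\beta$. This exceeds $\epsilon_0$ when $\epsilon_0$ is small.

**Part 2.** Let $n=2k$. A bar with $j$ players costs $0$ for $j\le1$, costs $3/4$ for $j=2$, costs $2$ for $3\le j\le k+1$, and costs $W$ beyond that.

With probability $1-\epsilon_0$, send one player to each bar. Otherwise send $k+1$ players to one random bar. All other players stay. For $\epsilon_0\le0.1$ and large $W$ this is a mediator, so $\mathrm{MED}\le\frac12+2\epsilon_0$.

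The cheapest configuration has one player in each bar and costs $1/2$. A bar with $j\ne1$ players adds at least $\max(2,j)/(4n)$ to this. Hence an $\epsilon_0$-optimal $X$ has at most $12\epsilon_0k$ such bars in expectation, and $\mathbf EX_0\ge\frac12-12\epsilon_0$.

If $X$ has fewer than $k/2$ configurations, then at least $k/2$ bars never hold more than $k$ players. One of them holds exactly one player with probability at least $1-24\epsilon_0$. Entering it never costs more than $2$. So $R_0\ge\frac14(\frac12-36\epsilon_0)-24\epsilon_0$, which exceeds $\epsilon_0$ when $\epsilon_0$ is small.

**Part 3.** Let $c=k/(k-1)$, and let every bar interpolate $(0,c),(0.5,c),(0.6,0),(0.7,c),(1,c)$. Sending $0.6$ to a random bar and the rest home is a mediator of cost $0.4$.

In any configuration, let $u=1-f(x)/c$ if some bar has load $x>1/2$, and let $u=x=0$ otherwise. Then $xu\le0.6-(1-u)/2$, and the cost is $c-(c/k)x_0-cxu$. Therefore

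$$\mathrm{Cost}(X)-0.4\ \ge\ \tfrac ck\,\mathbf E[0.4-X_0]+\tfrac c2\,\mathbf E[1-u].$$

With at most $k/2$ configurations, at most $k/2$ bars ever have load above $1/2$. Switching to the best of them shows that

$$R_0\ \ge\ \tfrac ck\,\mathbf E[2X_0u-X_0]\ \ge\ \tfrac ck\,\mathbf E[X_0-2(1-u)].$$

For $k\ge4$, the two bounds add up to at least $0.4/k>2\epsilon$. ∎

### The cost to stay assumption

A *symmetric singleton congestion game* is an $n$-player game as above without action $0$. For polynomial latencies we can do without this action, and the error becomes relative. Permuting the players at random shows that $\mathrm{MED}$ is the least cost per player over all correlated equilibria.

**Theorem 4.** *Fix $\Delta\ge1$, and let $0<\epsilon<1/2$. Consider a symmetric singleton congestion game whose latencies are polynomials of degree at most $\Delta$ with nonnegative coefficients. In time $2^{\mathrm{poly}(1/\epsilon)}\cdot\mathrm{poly}(n,\text{input size})$, one can compute a distribution on $\mathrm{poly}(1/\epsilon)$ configurations with cost at most $(1+\epsilon)\mathrm{MED}$ and regret at most $\epsilon\,\mathrm{MED}$.*

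*Proof.* Compute greedily a configuration $x^*$ that minimizes Rosenthal's potential [13]. It is a Nash equilibrium. The total cost of any configuration lies between its potential and $\Delta+1$ times its potential, so $x^*$ costs at most $\Delta+1$ times the optimum. If its cost is $0$, we are done. Otherwise scale its cost to $1$, so that $1/(\Delta+1)\le\mathrm{MED}\le1$.

Let $X$ be an optimal mediator, and let $t$ be a large integer. Add an action "stay" of cost $T=t^{\Delta+1}$. Let $S$ be the set of resources with $\mathbf E[X_af_a(X_a)]>T\,\mathbf EX_a$, and let $X_S$ be their total load. Then $\mathbf EX_S\le1/T$. The regret of $X$ in the enlarged game is at most $\sum_{a\in S}\mathbf E[X_af_a(X_a)]$.

Averaging the incentive constraints with weights $x_b^*$ bounds this sum by $\mathbf E\bigl[X_S\sum_bx^*_bf_b(X_b+\nu)\bigr]$. Distinguishing whether $X_b\le tx^*_b$ gives

$$x^*_bf_b(X_b+\nu)\le(2t)^\Delta x^*_bf_b(x^*_b)+\frac{2^\Delta}{t}X_bf_b(X_b).$$

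So the regret is at most $(2t)^\Delta/T+2^\Delta/t=O(1/t)$.

After division by $T$, the enlarged game is $\Delta$-regular. Apply Theorem 1 with accuracy $1/(tT)$. In the present units, some member $X'$ has cost at most $\mathrm{MED}+1/t$ and regret $O(1/t)$. In particular, $\mathbf EX'_0\le2/T$.

Now give the players at home the places of the cheapest players in $x^*$. This adds loads $Y_a\le x^*_a$ with $\sum_aY_af_a(Y_a)\le X'_0$. For $\phi(x)=xf_a(x)$ and $u=t^{-1/2}$, distinguishing whether $y\le ux$ gives

$$\phi(x+y)\le(1+u)^{\Delta+1}\phi(x)+(2/u)^{\Delta+1}\phi(y).$$

The expected costs of the resources therefore rise by $O(t^{-1/2})$ in total. No deviation term $\mathbf E[X'_af_b(X'_b+\nu)]$ between resources decreases, so the regret also rises by $O(t^{-1/2})$.

Take $t$ to be a large constant times $\epsilon^{-2}$, and process every member of the list in this way. Return the cheapest result with regret at most $\epsilon/(\Delta+1)$. ∎

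## 5 Conclusion

In a regular El Farol game, the number of configurations needed for near-optimal mediation is bounded in terms of the accuracy and $L$ alone. A second dip in the costs destroys this property.

We leave three questions open. Does Theorem 1 hold for bounded single-dip costs without (R2)? Can exact obedience be obtained when some empty bars are better than home? Is there an approximation scheme for costs with several dips, where Theorem 3 rules out a bounded number of configurations?

## References

1. Arthur, W.B.: Inductive reasoning and bounded rationality. American Economic Review 84 (1994) 406–411
2. Ashlagi, I., Monderer, D., Tennenholtz, M.: On the value of correlation. JAIR 33 (2008) 575–613
3. Aumann, R.: Subjectivity and correlation in randomized strategies. Journal of Mathematical Economics 1 (1974) 67–96
4. Babichenko, Y., Barman, S., Peretz, R.: Small-support approximate correlated equilibria. arXiv:1308.6025
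5. Díaz, J., Mitsche, D., Rustagi, N., Saia, J.: On the power of mediators. WINE (2009) 455–462
6. Fischer, S., Räcke, H., Vöcking, B.: Fast convergence to Wardrop equilibria by adaptive sampling methods. STOC (2006)
7. Hochbaum, D., Shmoys, D.: Using dual approximation algorithms for scheduling problems. J. ACM 34 (1987) 144–162
8. Ibarra, O., Kim, C.: Fast approximation algorithms for the knapsack and sum of subset problems. J. ACM 22 (1975) 463–468
9. Jiang, A.X., Leyton-Brown, K.: A general framework for computing optimal correlated equilibria in compact games. arXiv:1109.6064
10. Koessler, F., Scarsini, M., Tomala, T.: Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312
11. Mitsche, D., Saad, G., Saia, J.: The power of mediation in an extended El Farol game. arXiv:1307.7122
12. Papadimitriou, C., Roughgarden, T.: Computing correlated equilibria in multi-player games. J. ACM 55(3) (2008)
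13. Rosenthal, R.: A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 2 (1973) 65–67
14. Rudov, K., Sandomirskiy, F., Yariv, L.: Extreme equilibria: the benefits of correlation. arXiv:2604.27258
15. Soleymani, A., Jaillet, P., Farina, G., Rafiey, A.: Settling the support complexity of correlated equilibria. arXiv:2611.20362
16. Zhou, C., Nguyen, T.H., Xu, H.: Algorithmic information design in multi-player games: possibility and limits in singleton congestion. arXiv:2109.12445

## A Appendix - Proof of Theorem 1

The proof has four parts. In *The Preparation of the Loads*, we create spare room and give each bar a scale. In *The Types of Bars*, we sort the bars into boundedly many types. In *The Reduction to Teams*, we replace each type by a few teams of bars that move together. In *The Computation of the List*, we search over the resulting distributions.

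Let $\epsilon$ be a sufficiently small power of $1/2$. It suffices to prove the theorem with errors $O(\epsilon)$. Put $\delta=\epsilon^3$. We write $\approx$ for equality up to a factor $1+O(\epsilon)$. A power of two $B\ge1/\epsilon$ will be fixed in Section A.2.

### A.1 The Preparation of the Loads

Put $h_a=1+f_a$ and $g_a(x)=h_a(x+\nu)$. These are the shifted costs of attending and of entering. We have $h_0=g_0=2$ and $1\le h_a\le g_a$. At positive loads, $g_a\le2^Lh_a$. Both functions have elasticity at most $L$, and their sublevel sets are intervals.

A *plan* is a finitely supported random vector $X$ of loads with sum at most $1$. Its *idle load* is $I=1-\sum_aX_a$. Define

$$C_a=\mathbf E[X_ah_a(X_a)],\qquad R_a=\Bigl(C_a-\min_b\mathbf E[X_ag_b(X_b)]\Bigr)^+.$$

For a configuration distribution, $\sum C_a=1+\mathrm{Cost}(X)$ and $\sum R_a=\mathrm{Reg}(X)$. Sending the idle load home raises each sum by at most $2\mathbf EI$.

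A change of plan is *harmless* if it raises each of $\sum C_a$, $\sum R_a$ and $\mathbf EI$ by $O(\epsilon)$. We start from the given $X$ and make a fixed number of harmless changes. Thus $\sum C_a\le3$ throughout.

**Lemma 2.** *Suppose that a change multiplies each $C_a$ by at most $1+O(\epsilon)$. Suppose also that it multiplies each $\mathbf EX_a$, and each $\mathbf E[X_ag_b(X_b)]$ with $b\ne a$, by at least $1-O(\epsilon)$. Then it is harmless. In particular, multiplying loads by factors in $[1-O(\epsilon),1]$ is harmless.*

*Proof.* Before the change, $\mathbf E[X_ag_b(X_b)]\ge C_a-R_a$. So $R_a$ rises by $O(\epsilon)C_a$. The last claim follows from (R2). ∎

**Making room.** In the non-atomic game, multiply all loads by $1-\epsilon$. In the $n$-player game, make $\lfloor\epsilon n\rfloor$ random players idle.

In the latter case, let $\xi_a$ be the fraction removed from action $a$. Given $X$, its mean is at most $\epsilon$. The product $X_ag_b(X_b)$ is multiplied by at least $(1-\xi_a)(1-\xi_b)^L\ge1-\xi_a-L\xi_b$, and $C_a$ does not rise. So the change is harmless in both games. Now $I\ge\epsilon/2$ always holds if $\nu\le\epsilon$.

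**Scales.** For each bar, let $v_a$ be the least number of the form $2^j$ (non-atomic) or $2^j\nu$ ($n$-player), with $j\in\mathbb Z$, that is at least $C_a+1/k$. These numbers stay fixed from now on, and $\sum v_a\le8$. Put $u_a=\max(\epsilon^2v_a,\nu)$, which is a load. Bar $a$ is

- *costly* if $h_a(u_a)>1/\epsilon$;
- *rare* if it is not costly and $d_a>Bv_a$;
- *common* otherwise.

A bar that is not costly has $g_a(0)\le1/\epsilon$ and $h_a(d_a)\le1/\epsilon$.

Let $z_a$ be the least load with $g_a(z_a)\ge2$, if there is one. In the non-atomic game, take the least such load among $0,1,\frac12,\frac14,\dots$. By minimality, either $z_a=0$ or $h_a(z_a)\le2^{L+1}$.

**Lemma 3.** *A harmless change yields a plan with the following properties.*

1. *Each costly bar has the constant load $z_a$, and $C_a=O(\epsilon^2v_a)$.*
2. *Each positive load of a common bar is at least $\epsilon^3v_a$ and is a multiple of $\epsilon^4v_a$.*
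3. *Every bar has $C_a\le2v_a$, and $I\ge\epsilon/4$ if $\nu\le\epsilon$.*

*Proof.* Let $a$ be costly. By (R1), $h_a>1/\epsilon$ at all loads from $\epsilon^2v_a$ on. Hence $\mathbf EX_a\le\epsilon^2v_a+\epsilon C_a$. Also $g_a(u_a-\nu)\ge2$, so $z_a\le\epsilon^2v_a$. Fix the load of $a$ at $z_a$. Its own regret is at most its new $C_a=O(\epsilon^2v_a)$. No other regret rises, because entering $a$ is now never better than staying.

Next suppose that a common bar has $0<X_a<\epsilon^3v_a$. Then $u_a=\epsilon^2v_a$. If $g_a(u_a)\ge g_a(0)$, replace the load by $u_a$. Otherwise replace it by $u_a$ with probability $\epsilon$, and by $0$ with the remaining probability. Make these choices independently.

The conditional mean load does not fall. Since $g_a(X_a)\le\max(g_a(0),g_a(u_a))$, the conditional mean of $g_a$ falls by at most a factor $1-\epsilon$. Finally, $C_a$ rises by at most $u_ah_a(u_a)\le\epsilon v_a$. So this change is harmless.

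These two changes add at most $8\epsilon^2$ to the total load, and they add nothing if $\nu>\epsilon$. Last, round the loads of common bars down to multiples of $\epsilon^4v_a$, which is harmless by Lemma 2. In the $n$-player game the results are loads, because $\epsilon^4v_a/\nu$ is a power of two. ∎

### A.2 The Types of Bars

A common bar is *heavy* if $Bv_a\ge\delta$, and *light* otherwise. A rare bar is *narrow* if $d_a<\delta$, and *wide* otherwise. We attach the following data to light and rare bars.

| Kind | Unit $e_a$ | Window | Reserve $t_a$ | Overflow loads |
|---|---|---|---|---|
| light | $v_a$ | $[\epsilon^3,B]$ | $Bv_a$ | $x>Bv_a$ |
| narrow | $d_a$ | $\{1\}$ | $d_a$ | $x>0$ |
| wide | $1$ | $[\delta,1]$ | $\delta$ | $0<x<\delta$ |

In each case $t_a\le\delta$, and $t_a/e_a$ lies in the window. The single dip gives the key inequality

$$h_a(t_a)\le h_a(x)\quad\text{for every overflow load }x. \tag{2}$$

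Put $U=2^L\epsilon^{-1}(B/\epsilon^5)^L$. Applying (R2) from $u_a$ or from $d_a$ shows that $g_a(e_ay)\le U$ for $y$ in the window. Likewise $g_a\le U$ at all loads of a heavy bar.

Cover each window by a geometric grid of ratio $1+\epsilon$. The *type* of a light or rare bar consists of:

- its kind;
- the value $g_a(0)$, and the values $h_a(e_ay)$ and $g_a(e_ay)$ at the grid points $y$, all rounded down to powers of $1+\epsilon$;
- for a light bar, the number $\max(\nu/v_a,\epsilon^4)$, which is a power of two in $[\epsilon^4,B]$.

By (R2), bars $a$ and $r$ of the same type satisfy, for all $y$ in the window,

$$g_a(0)\approx g_r(0),\qquad h_a(e_ay)\approx h_r(e_ry),\qquad g_a(e_ay)\approx g_r(e_ry). \tag{3}$$

**Lemma 4.** *One can choose $B=\epsilon^{-O(1)}$ in class P, and $B=\epsilon^{-O(1/\epsilon)}$ in class B, so that the number $K$ of types is at most $\epsilon^5B$.*

*Proof.* Put $Z=\epsilon^{-1}\ln B$. There are $O(Z)$ grid points and $O(Z)$ rounding thresholds.

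In class P, there are $Z^{O(1)}$ ways to place the breakpoints among the grid points. On each piece, the rounded values depend only on the position of the coefficient vector relative to $O(Z^2)$ hyperplanes in dimension at most $L+1$. This leaves $Z^{O(1)}$ possibilities.

In class B, there are only $O(1/\epsilon)$ thresholds. For each of them, the grid points with a value below it form an interval.

Thus $K\le Z^D$ for a positive integer $D$ independent of $B$, with $D=O(1)$ or $D=O(1/\epsilon)$ respectively. Take $B=\epsilon^{-8D}$. Then $Z\le\epsilon^{-3}$, and so $K\le\epsilon^{-3D}\le\epsilon^5B$. ∎

### A.3 The Reduction to Teams

For a set $\tau$ of actions, we write $v_\tau$, $X_\tau$, $C_\tau$ and $R_\tau$ for the sums over $\tau$. Put $m=1/(\epsilon\delta)$. A type is *major* if $Bv_\tau\ge2m$, and *minor* otherwise. By Lemma 4, the scales of all bars of minor types add up to at most $2\epsilon$.

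We form *teams* within each type.

- Split each light type greedily into teams of total reserve below $2\delta$. All but one of them have total reserve at least $\delta$.
- In a major rare type, $\sum d_a>Bv_\tau\ge2m$. So we can choose $m$ disjoint teams, each of total reserve in $[\delta,2\delta)$. In a wide type, the teams are single bars.

All other rare bars are *unused*. Let $t_\tau$ be the total reserve of the teams of type $\tau$. For a major type, $t_\tau\ge1/\epsilon$. A bar in a team has the *share* $\pi_a=t_a/t_\tau$. For a light bar this equals $v_a/v_\tau$.

Let $X$ be the plan of Lemma 3. Given $X$, we define a new plan $X'$ by the following rules. All draws are independent.

1. Action $0$, the heavy bars and the costly bars keep their loads. All other bars start empty.
2. Each team of a light type $\tau$ draws a bar $r\in\tau$ with probability $v_r/v_\tau$. If $X_r\le Bv_r$, each bar $a$ of the team gets the load $v_aX_r/v_r$.
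3. In each major wide type, the loads $X_r\ge\delta$ go to distinct teams by a uniformly random injection. There are at most $1/\delta$ such loads.
4. Let $Y_\tau\le1$ be the sum of the overflow loads of $X$ in a major type $\tau$. Each team of that type is *reset* with probability $Y_\tau/t_\tau\le\epsilon$. This replaces the load of each of its bars $a$ by $t_a$.
5. If $\nu<\delta$ and the total load now exceeds $1-\epsilon/8$, all players outside the costly bars become idle.

Rule 2 produces valid loads in the $n$-player game. Indeed, either $v_a=v_r$, or $\epsilon^4v_a$ is a multiple of $\nu$. Rule 4 does too, since wide bars have no overflow in that game.

If $\nu\ge\delta$, there are no light bars, no narrow bars and no overflow, so the total load does not rise. Thus $X'$ is always a plan.

**Lemma 5.** *Given $X$ and the choices concerning any two teams, Rule 5 applies with probability $O(\epsilon)$.*

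*Proof.* Assume $\nu<\delta$. Let $S$ be the sum of the team loads drawn in Rule 2 and the reserves of the teams that are reset. Given $X$, the terms of $S$ are independent and lie in $[0,2\delta]$.

The mean of $S$, plus the loads placed by Rules 1 and 3, is at most $\sum_aX_a\le1-\epsilon/4$. In particular, the variance of $S$ is at most $2\delta$. Fixing the four terms that belong to two teams raises the mean by at most $8\delta$. So Rule 5 requires a deviation of at least $\epsilon/16$. By Chebyshev's inequality, this has probability $O(\delta/\epsilon^2)=O(\epsilon)$. ∎

**Lemma 6.** *The change from $X$ to $X'$ is harmless.*

*Proof.* Regard action $0$ and each heavy bar as a major type of its own, with one team and share $1$. Let $a$ belong to a team of type $\sigma$.

**Costs and loads.** On average, Rules 2 and 3 give $a$ at most the share $\pi_a$ of each non-overflow load of $\sigma$. By (3), they do so at nearly the same cost per player. Rule 4 gives $a$ at most the share $\pi_a$ of the overflow. By (2) and (3), this raises the cost per player by at most a factor $1+O(\epsilon)$. Hence

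$$C'_a\le(1+O(\epsilon))\,\pi_aC_\sigma. \tag{4}$$

If $\sigma$ is major, no load is lost except through a reset or Rule 5, and both have probability $O(\epsilon)$. So

$$\mathbf E[X'_a\mid X]\ge(1-O(\epsilon))\,\pi_aX_\sigma. \tag{5}$$

The values $C_a$ in minor types add up to at most $4\epsilon$. This proves the required bounds on $\sum C'_a$ and on the idle load. Since $R'_a\le C'_a$, it also bounds the regret of the minor types. Lemma 3 bounds that of the costly bars. From now on, let $\sigma$ be major.

**Deviations inside a team.** If $b$ is in the team of $a$, then $g_b(X'_b)\ge h_b(X'_b)\approx h_a(X'_a)$ whenever $X'_a>0$. This deviation gains only $O(\epsilon)C'_a$.

**Other deviations.** For a light or rare type $\tau$, put

$$G_\tau=\sum_{r\in\tau}\frac{v_r}{v_\tau}\,g_r(X_r)\,\mathbf 1[X_r\le Bv_r],\qquad \ell_\tau=\sum_{r\in\tau}\frac{v_r}{v_\tau}\,g_r(X_r)\,\mathbf 1[X_r>Bv_r].$$

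If $X_r>Bv_r$, then $g_r(X_r)\le2^LX_rh_r(X_r)/(Bv_r)$. Thus $\mathbf E\ell_\tau\le2^{L+1}/B$. By Lemma 4, the sum $\ell=\sum_\tau\ell_\tau$ satisfies

$$\mathbf E\ell=O(\epsilon). \tag{6}$$

Put $G_b=G_\tau$ for a bar $b$ of such a type, and $G_b=g_b(X_b)$ for every other action. Let $b$ lie outside the team of $a$. Condition on $X$ and on the choices concerning the team of $a$. Before Rule 5, the expected cost of entering $b$ is at least $(1-O(\epsilon))G_b$. There are three cases.

- If $b$ is light, this follows from Rule 2 and (3), because a reset has probability at most $\epsilon$.
- If $b$ is rare, it is empty with probability at least $1-\epsilon-\delta^{-1}/(m-1)\ge1-3\epsilon$. Moreover, for $r$ of the same type, $X_r\le Bv_r<d_r$ implies $g_r(X_r)\le g_r(0)\approx g_b(0)$.
- In all other cases, $b$ keeps its load.

With (5) and Lemma 5, we obtain

$$\mathbf E[X'_ag_b(X'_b)]\ge(1-O(\epsilon))\,\pi_a\,\mathbf E[X_\sigma G_b]. \tag{7}$$

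Now $G_b+\ell$ is at least a fixed convex combination of the entry costs $g_r(X_r)$. Every $i\in\sigma$ satisfies $\mathbf E[X_ig_r(X_r)]\ge C_i-R_i$ for all $r$, including $r=i$. Therefore

$$\mathbf E[X_\sigma G_b]\ge C_\sigma-R_\sigma-\mathbf E[X_\sigma\ell].$$

Combining this with (4) and (7) gives

$$R'_a\le\pi_a\bigl(R_\sigma+\mathbf E[X_\sigma\ell]+O(\epsilon)C_\sigma\bigr).$$

Sum over $a$ and $\sigma$. The shares in a type add up to $1$, and $\sum_\sigma X_\sigma\le1$. By (6), the total regret rises by $O(\epsilon)$. ∎

Call each team a *group*, including action $0$ and each heavy bar. The unused bars of each rare type form one more group. Since $\sum v_a\le8$, the number of groups is $J=O(B/\delta+Km)=O(B/\delta)$.

Within a group, the loads have fixed ratios. The entry costs agree up to a factor $1+O(\epsilon)$, and so do the costs at positive loads.

**Lemma 7.** *A harmless change restricts $X'$ to $O(J^2)$ of its outcomes.*

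*Proof.* Choose one representative from each group. By Carathéodory's theorem, some distribution on $O(J^2)$ outcomes preserves $\mathbf EX'_a$, $C'_a$ and $\mathbf E[X'_ag_b(X'_b)]$ for all representatives $a$ and $b$.

For the other members of groups, these quantities change by factors $1\pm O(\epsilon)$. Costly bars have constant loads, so deviations to them are unaffected. Their own regrets add up to $O(\epsilon^2)$. The argument of Lemma 2 applies to all other actions. ∎

### A.4 The Computation of the List

Consider a bar that is not costly. In the plan of Lemma 7, its entry cost is at most $U$. Each of its positive loads is at least $(\epsilon^3/B)\max(d_a,1/k)$.

Round these loads down to a fixed grid. Use the powers of $1-\epsilon$ in the non-atomic game, and the numbers $\lceil(1+\epsilon)^j\rceil\nu$ in the $n$-player game. Then send the idle load home. By Lemma 2, the resulting configuration distribution $X^*$ exceeds the original cost and regret by only $O(\epsilon)$. If $\nu<\delta$, then $X^*_0\ge\epsilon/8$ always.

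Choose an integer $N=B^{O(1)}$ that exceeds $J$, $2U$, $2B/\epsilon^3$ and the bound of Lemma 7. Let $\Lambda_a$ consist of the following loads:

- $0$, and $z_a$ if it exists;
- the grid loads $x\ge\max(d_a,1/k)/N$ with $g_a(x)\le N$.

This set depends only on the game, has size $O(\epsilon^{-1}\log(kN))$, and contains every load of bar $a$ in $X^*$. We regard $X^*$ as having exactly $N$ configurations, with repetitions allowed.

**Guessing.** Enumerate the probability vectors $p\in\mathbb R^N$ whose entries are multiples of $\epsilon/N^2$. Also enumerate the families of at most $N$ vectors $w^j\in[1,N]^N$ whose entries are multiples of $\epsilon$.

One guess has $p$ within $2\epsilon/N$ of the probabilities of $X^*$ in $\ell_1$ distance. In the same guess, $w^j$ is the coordinatewise minimum of the entry costs in group $j$, rounded down. In particular, the constant vector $2$ belongs to its family.

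A column $x\in\Lambda_a^N$ is *admissible* for bar $a$ if, for some $j$, we have $g_a(x_i)\ge w^j_i$ for all $i$. For any action $a$ with column $x$, put

$$\hat C_a=\sum_ip_ix_ih_a(x_i),\qquad \hat R_a=\Bigl(\hat C_a-\min_j\sum_ip_ix_iw^j_i\Bigr)^+.$$

Under the right guess, any configuration distribution with probabilities $p$ and admissible columns has cost $\sum\hat C_a-1$ and regret at most $\sum\hat R_a$. The columns of $X^*$ are admissible. For them, these two expressions exceed $\mathrm{Cost}(X^*)$ and $\mathrm{Reg}(X^*)$ by at most $O(\epsilon)$.

**Combining columns.** Put $\alpha=\epsilon^4/N$. The *signature* of a column is the vector $(x,\hat C_a,\hat R_a)$ with $\alpha/k$ added to every coordinate. Place the bars at the leaves of a balanced binary tree, each with all its admissible columns.

At an inner node, form all sums of one signature from each child. Their coordinates lie in $[\alpha/k,2kN]$. Divide this range into geometric intervals of ratio $1+\alpha/\lceil\log_22k\rceil$. In each resulting box keep one sum, together with its columns.

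At the root, discard the choices in which the bars hold more than $1$ in some configuration. In every other choice, send the remaining players home and add the distribution to the list.

**Correctness.** Under the right guess, some sum kept at the root agrees with that of $X^*$ up to a factor $e^\alpha$ in every coordinate. All coordinates of the latter are $O(1)$, so the two differ by $O(\alpha)$.

This choice is not discarded. If $\nu<\delta$, the reason is that $X^*_0\ge\epsilon/8$. If $\nu\ge\delta$, the reason is that total loads are multiples of $\nu$, and the difference is smaller than $\nu$.

The quantities $\hat C_0$ and $\hat R_0$ change by $O(\alpha N)=O(\epsilon)$. This proves property 2, and property 1 holds by construction. Property 4 follows from the definition of $\Lambda_a$, because $z_a=0$ when $f_a(0)\ge1$.

**Running time.** In class P, the sets $\Lambda_a$ can be computed in time polynomial in $N$ and the input size. Indeed, $d_a$ and $z_a$ are determined by breakpoints and by roots of polynomials of bounded degree.

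There are $2^{O(N^3)}$ guesses. Each takes $k(N\log2k)^{O(N)}$ operations on numbers of polynomial length. Since $(\log2k)^{O(N)}\le2^{O(N^2)}k$ and $N=\epsilon^{-O(1)}$, property 3 follows. ∎
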